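# Fair Happiness Maximizing Sets in the Plane: Sharp Violation Thresholds for Large Quotas

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair happiness maximizing set (FairHMS) is a subset of a database that meets a quota for each group and best approximates the top score of every nonnegative linear utility function. Zheng et al. solve the planar problem in time exponential in the number of groups. When that number is unbounded, their bicriteria algorithm comes within $n^{-5}$ of the optimum on $n$ tuples by exceeding the quotas by a factor $O(\log n)$. We study how far this factor can be reduced in polynomial time, and find that it is governed by the smallest quota $b$.

For planar databases with $b\ge n^\theta$, where $0<\theta<1$ and $1/\theta$ is not an integer, the threshold is exactly $\lfloor1/\theta\rfloor$ unless $\mathrm P=\mathrm{NP}$. For every $b$, we reach the optimal happiness ratio in the plane with factor $(1+o(1))\log n/\log(b\log n)$. Unless NP has quasi-polynomial-time algorithms, the leading constant is optimal whenever $\log b$ is $o(\log n)$ and $\omega((\log\log n)^2)$. For smaller quotas, the factor is within $O(\log\log n)$ of optimal under the same assumption.

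## 1 Introduction

A shortlist drawn from a database often has to serve users whose preferences are unknown. Regret minimizing sets [16], or equivalently happiness maximizing sets, do this by offering every linear utility function a tuple that is nearly as good as its favorite. When the tuples describe people, the shortlist may also have to represent several groups. Zheng, Ma, Ma, Wang, and Wang [18] formalized this as FairHMS, in which the number of tuples taken from each of $C$ groups must lie between given bounds.

They give two algorithms with guarantees. IntCov is exact in the plane, but takes time $O(n\log n\,(n+k^C))$ for a shortlist of size $k$. BiGreedy handles any $C$ in dimension $d$. It loses at most $\delta+\varepsilon$ in the happiness ratio and exceeds the quotas by a factor $O(d\log\frac1{\delta\varepsilon})$. Their evidence that a logarithmic factor is needed is a reduction from set cover that uses one dimension per element. It does not apply to a fixed number of attributes, and in the plane the problem without groups is polynomially solvable [6].

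A folklore example suggests what to expect in the plane, where FairHMS is an interval covering problem. Arrange nested intervals as a tree of depth $H$ in which every internal node has $Hb$ children. Let each set of siblings be a group with quota $b$. Weight $1/H$ on every non-root node covers each leaf and respects the quotas. However, an integral cover must contain all children of some node, since otherwise we could walk from the root to an uncovered leaf. So about $(Hb)^H$ intervals force a violation factor of $H$.

This example limits only one linear program, and it is easy to recognize. We show that the same factor, roughly $\log_b n$, is the computational threshold when quotas are large. Table 1 summarizes the bounds.

**Table 1.** Polynomial-time violation factors in the plane, with all lower quotas at least $b$, unbounded $C$, and additive error $n^{-5}$. Here $\varepsilon>0$ is any constant. Assumption (Q) is $\mathrm{NP}\not\subseteq\mathrm{DTIME}(N^{O((\log\log N)^2)})$.

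| Smallest quota | Achievable | Not achievable | Assumption |
|---|---|---|---|
| $b=n^\theta$, $0<\theta<1$, $1/\theta\notin\mathbb Z$ | $\lfloor1/\theta\rfloor+o(1)$ | $\lfloor1/\theta\rfloor-\varepsilon$ | $\mathrm P\ne\mathrm{NP}$ |
| $(\log\log n)^2\ll\log b\ll\log n$ | $(1+o(1))\log_b n$ | $(1-\varepsilon)\log_b n$ | (Q) |
| $b=1$ | $(1+o(1))\frac{\log n}{\log\log n}$ | $o\big(\frac{\log n}{(\log\log n)^2}\big)$ | (Q) |

Our contributions are the following.

- We give a deterministic planar algorithm, LevelCov, that achieves the factors in Table 1 with no loss in the happiness ratio. (Section 3)
- We prove the matching NP-hardness for polynomial quotas. (Section 4.2)
- We prove the lower bounds for smaller quotas under (Q). In particular, in every fixed dimension $d\ge2$, no algorithm polynomial in $n$ and $1/\delta$ can replace the $\log\frac1\delta$ of BiGreedy by $o(\log\frac1\delta/(\log\log\frac1\delta)^2)$. (Section 4.3)

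Theorems are proved in the main text, and lemmas in Appendix A.

## 2 Preliminaries

**Data and Scoring Model:** A database $\mathcal D$ consists of $n$ tuples with rational attribute vectors in $[0,1]^2$. Different tuples may have equal vectors, and each attribute has maximum $1$. Up to scaling, a nonnegative linear utility is $f_\lambda(p)=\lambda p[1]+(1-\lambda)p[2]$ with $\lambda\in[0,1]$. We write $G(\lambda)=\max_{p\in\mathcal D}f_\lambda(p)$, and $\log$ has base 2.

**Minimum Happiness Ratio:** For $S\subseteq\mathcal D$, let
$$mhr(S)=\min_{\lambda\in[0,1]}\ \max_{p\in S}\frac{f_\lambda(p)}{G(\lambda)}.$$

**Fairness Model:** The database is partitioned into groups $\mathcal D_1,\dots,\mathcal D_C$ with integer bounds $1\le l_c\le h_c$. A set $S$ is *feasible* if $|S|=k$ and $l_c\le|S\cap\mathcal D_c|\le h_c$ for all $c$. We assume that a feasible set exists, and write $\mathtt{OPT}$ for the largest $mhr$ of one. An instance *has quotas at least $b$* if every $l_c\ge b$.

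**Problem Formulation:** We measure bicriteria algorithms as follows.

**Definition 2.1.** A set $S$ is *$\gamma$-fair* if $|S|\le\gamma k$ and $l_c\le|S\cap\mathcal D_c|\le\gamma h_c$ for all $c$. An algorithm has *violation $\gamma$* if it always returns a $\gamma$-fair set with $mhr(S)\ge\mathtt{OPT}-n^{-5}$.

The guarantee stated for BiGreedy, with $\delta=\varepsilon=n^{-5}/2$, is violation $O(\log n)$ in polynomial time. Duplicating an attribute changes no $mhr$ value, so our lower bounds hold in every dimension $d\ge2$.

## 3 Bicriteria Algorithm in 2D

### 3.1 Reduction from FairHMS to Fractional Interval Cover

We begin with the reduction used by IntCov. Since $G$ is convex, the set $I_\tau(p)=\{\lambda:f_\lambda(p)\ge\tau G(\lambda)\}$ is a closed interval, possibly empty. The endpoints of these intervals divide $[0,1]$ into at most $2n+1$ *cells*, numbered $1,2,\dots$ from the left. Each tuple covers a range of consecutive cells, and $mhr(S)\ge\tau$ exactly when $S$ covers every cell.

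Consider the following linear program in $x\in[0,1]^{\mathcal D}$:
$$\sum_{p\text{ covers }e}x_p\ge1\ \ \text{for each cell }e,\qquad l_c\le x(\mathcal D_c)\le h_c\ \ \text{for each }c,\qquad x(\mathcal D)=k.\tag{1}$$

The minimum defining $mhr(S)$ is attained at $\lambda\in\{0,1\}$ or where the score lines of two tuples of $S$ cross [6, Theorem 2; 18, Section 3.2]. This gives $O(n^2)$ candidate values for $\mathtt{OPT}$. We fix the largest candidate $\tau$ for which (1) is feasible, together with a solution $x$. Then $\tau\ge\mathtt{OPT}$.

### 3.2 The LevelCov Algorithm

Fix an integer $\beta\ge2$ and let $H=\lfloor\log_\beta(2n+1)\rfloor$. The *level* of a tuple with a nonempty range is the largest $j$ such that its range contains a multiple of $\beta^j$. Thus $0\le j\le H$.

A *block* consists of the level-$j$ tuples whose ranges lie strictly between two given consecutive multiples of $\beta^{j+1}$. Level $H$ is a single block, and each cell is covered by tuples from at most one block per level.

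Every range in a block contains one of $\beta-1$ fixed cells. In an inclusion-minimal cover by ranges, no cell belongs to three ranges. Hence a minimal cover drawn from one block has fewer than $2\beta$ tuples. Such small sets can be selected by the rounding method of Beck and Fiala [8] and Karp et al. [15].

**Lemma 3.1.** Suppose each block has an explicit probability distribution on its subsets of size at most $2\beta$. In polynomial time we can choose one set from each support so that, in every group, the number of chosen tuples exceeds its expectation by at most $4\beta$.

> **Algorithm 1: LevelCov**
>
> 1. Compute $\tau$ and $x$ as in Section 3.1.
> 2. Select a minimal set of level-$H$ tuples covering every cell that level $H$ covers.
> 3. Assign each remaining cell to a block that covers it with $x$-weight at least $1/H$.
> 4. In each block below level $H$, write the vector $\min\{1,Hx\}$ as a convex combination of integral covers of the assigned cells. Prune each cover to a minimal one.
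> 5. Select one cover per block by Lemma 3.1.
> 6. Add arbitrary tuples to each group until its lower bound is met.

**Theorem 3.2.** LevelCov runs in polynomial time. On planar instances with quotas at least $b$, it returns a $\gamma$-fair set with $mhr\ge\mathtt{OPT}$, where
$$\gamma=\max\{1,\ \lfloor\log_\beta(2n+1)\rfloor+6\beta/b\}.$$

*Proof.* A cell left after Step 2 receives weight at least one from at most $H$ blocks, so Step 3 is possible.

In Step 4, the vector $\min\{1,Hx\}$ fractionally covers the assigned cells. The covering matrix has consecutive ones in each column and is therefore totally unimodular. So the fractional covers in the unit cube form an integral polytope, and a decomposition into polynomially many vertices can be found in polynomial time.

The output $S$ covers all cells, so $mhr(S)\ge\tau\ge\mathtt{OPT}$. Step 2 selects at most $2\beta$ tuples. Step 5 selects at most $Hx(\mathcal D_c)+4\beta$ tuples from group $c$. Since $x(\mathcal D_c)\ge l_c\ge b$, we have $|S\cap\mathcal D_c|\le\gamma x(\mathcal D_c)\le\gamma h_c$ after Step 6. Summing the first inequality over $c$ gives $|S|\le\gamma k$. ∎

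**Corollary 3.3.** On planar instances with quotas at least $b$, violation $(1+o(1))\log n/\log(b\log n)$ is achievable in polynomial time. If $b\ge n^\theta$ for a fixed $\theta\in(0,1)$, so is violation $\lfloor1/\theta\rfloor+o(1)$.

*Proof.* For the first claim, put $L=\log(b\log n)$ and $\beta=\lceil2^L/L^2\rceil$. Then $\log\beta=(1-o(1))L$ and $\beta/b=O(\log n/L^2)$. For the second, take $\beta=\lceil n^{\theta'}\rceil$ with $1/(\lfloor1/\theta\rfloor+1)<\theta'<\theta$. ∎

## 4 Lower Bounds in 2D

To match LevelCov, a reduction may spend only one factor of $b$ in instance size per unit of violation. We first introduce the tools and then give two reductions that meet this requirement.

### 4.1 Background: Tree Cuts and Label Cover

A *tree instance* is a rooted tree whose non-root nodes are partitioned into groups with positive integer quotas. Some leaves are *terminals*. The *size* of the instance is the number of nodes plus the sum of the quotas.

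Let $X$ be a set of non-root nodes. Its *load* is the maximum of $|X\cap Q|/\mathrm{quota}(Q)$ over the groups $Q$. A node is *exposed* if neither it nor an ancestor is in $X$, and a sequence of nodes is exposed if all its entries are. We call $X$ a *cut* if no terminal is exposed.

**Lemma 4.1.** Take a tree instance of size at most $V$ that has a terminal and quotas at least $b$, and integers $M\ge2$ and $n\ge3MV$. In time $n^{O(1)}$ we can construct a number $\tau$ and a planar FairHMS instance with $n$ tuples and $l_c=h_c\ge b$, such that:

1. if the tree has a cut of load at most $1$, then $\mathtt{OPT}\ge\tau$;
2. if some $\gamma$-fair set has $mhr\ge\tau-n^{-5}$, then the tree has a cut of load at most $(1+3/M)\gamma$.

Fix a 3-CNF formula $\Phi$ of size $N$. A tree instance has *gap $t$* if it has a cut of load at most $1$ when $\Phi$ is satisfiable, and no cut of load at most $t$ otherwise. If such an instance has no terminal, then $\Phi$ is satisfiable. Otherwise, by Lemma 4.1, an algorithm with violation $\gamma\le t/(1+3/M)$ decides $\Phi$: we compare the $mhr$ of its output with $\tau-n^{-5}$.

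We use the PCP theorem [5] and parallel repetition [17] in the following form. For $0<\xi\le1/2$, in time $N^{O(\log(1/\xi))}$ one can construct a bipartite graph with left side $U$ and a map $\pi_{uv}:[R]\to[R]$ for each edge, where $2\le R\le\xi^{-O(1)}$. A labeling $\phi$ satisfies edge $uv$ if $\pi_{uv}(\phi(u))=\phi(v)$. If $\Phi$ is satisfiable, some labeling is *perfect*, meaning that it satisfies every edge. Otherwise no labeling satisfies more than a $\xi$ fraction of the edges.

Lists $L_1,\dots,L_q\subseteq[R]$ at vertices $u_1,\dots,u_q\in U$ *conflict* if these vertices have a common neighbor $v$ for which the sets $\pi_{u_jv}(L_j)$ are pairwise disjoint. A perfect labeling then has $\phi(u_j)\in L_j$ for at most one $j$. The next two lemmas are standard.

**Lemma 4.2.** Let $\Phi$ be unsatisfiable, and give each $u\in U$ a list of at most $\Lambda$ labels. Draw a right vertex with probability proportional to its degree, and then $q$ independent uniform neighbors. Their lists conflict with probability at least $1-\binom q2\Lambda^2\xi$.

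**Lemma 4.3.** For integers $B,K\ge1$ and $0<\alpha\le1/2$, there is a nonempty multiset $\mathcal Y(B,K,\alpha)\subseteq[B]^K$ of size at most $B(K/\alpha)^{O(K)}$, constructible in time polynomial in that bound, with the following property. If $Y_1,\dots,Y_K\subseteq[B]$ each have size at least $\alpha B$, then at least an $(\alpha/16)^K$ fraction of $\mathcal Y$ lies in $Y_1\times\dots\times Y_K$.

Every non-root node that we create has a *trigger* $(u,T)$ with $u\in U$ and $T\subseteq[R]$. A perfect labeling $\phi$ defines a set $X_\phi$ from the top down: a node enters $X_\phi$ if its parent is exposed and $\phi(u)\in T$. A node is *live* for $\phi$ if $X_\phi$ exposes it. Terminals have $T=[R]$, so $X_\phi$ is a cut. A gadget is *safe* if every $X_\phi$ respects the quotas of its groups.

Nodes are created in *bundles* of $b$ siblings with a common trigger. All quotas are positive multiples of $b$.

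Suppose a sequence of $K$ nodes, counted with repetition, has at most $h$ live entries for every $\phi$, where $1\le h\le K$. To *close* the sequence, attach a bundle of terminals to each entry and put these bundles in one group of quota $hb$. This is safe, and any cut that exposes the sequence has load at least $K/h$.

### 4.2 Polynomial Quotas

Our first gadget hashes the label of a vertex into $H$ buckets in several ways. Each level of the tree eliminates one more bucket for almost every hash. The gadget ends with nodes that a cut of load slightly below $H$ must expose, although few of them are live unless the label lies in a short list.

Given integers $H>\kappa\ge1$ and a rational $0<\eta\le1/4$, set
$$r=\Big\lceil\frac{3H\ln R}{\kappa\eta^2}\Big\rceil,\qquad s=r+\Big\lceil\frac{Hr}{\kappa}\Big\rceil.$$

**Lemma 4.4 (Peeling).** There are a number $E=O(Hs(s+\log(H/\eta)))$, an integer $B\le b^{H-1}2^E$, and a set $\Omega$ of at most $2^E$ *plays*, each with a list $L(\omega)$ of at most $sH(sH+2)$ labels, such that the following holds.

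For each $u\in U$, we can attach to the root a safe gadget of size at most $b^{H-1}2^E$, in time polynomial in this bound and $R$. It specifies a sequence $O_u(\omega,y)$ of $r$ nodes for every $(\omega,y)\in\Omega\times[B]$, and:

1. if $\phi(u)\notin L(\omega)$, then at most $(1+\eta)\kappa r/H$ entries of $O_u(\omega,y)$ are live for $\phi$;
2. for every $X$ of load at most $(1-2\eta)H$, there is a play $\omega$ such that $O_u(\omega,y)$ is exposed for at least $2^{-E}B$ values of $y$.

**Theorem 4.5.** Fix an integer $H\ge2$ and constants $0<\theta<1/H$ and $\gamma<H$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has violation $\gamma$ on planar instances with quotas at least $n^\theta$.

*Proof.* Choose constants $\eta,M$ with $(1+3/M)\gamma\le(1-2\eta)H$. Let $\kappa=1$ and $q=\lceil H/\eta\rceil$. The lists in Lemma 4.4 have size at most $\Lambda=O(\log^2(1/\xi))$, so we can fix a constant $\xi$ with $q^2\Lambda^2\xi<1$. Then $R,r,s,E$ are constants.

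Attach the peeling gadget for every $u\in U$. Consider all vertices $u_1,\dots,u_q$ and plays $\omega_1,\dots,\omega_q$ whose lists conflict, and all $(y_1,\dots,y_q)\in\mathcal Y(B,q,2^{-E})$. For each such choice, concatenate the sequences $O_{u_j}(\omega_j,y_j)$.

A perfect labeling meets at most one of the $q$ lists. So the number of live entries among these $qr$ nodes is at most
$$h=\lfloor r+(1+\eta)qr/H\rfloor\le(1+2\eta)qr/H.$$
Close every concatenation with this $h$. All gadgets are safe, so a satisfiable formula gives a cut of load at most $1$.

Now let $\Phi$ be unsatisfiable, and suppose $X$ is a cut of load at most $(1-2\eta)H$. For each $u$, take the play given by Lemma 4.4(2). By Lemma 4.2, the lists of these plays conflict at some $q$ vertices. By Lemma 4.3, one of the corresponding concatenations is exposed. The load of $X$ is therefore at least $H/(1+2\eta)>(1-2\eta)H$, a contradiction.

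The tree thus has gap $(1-2\eta)H$. Its size is at most $V=b^HN^a$ for a constant $a$ independent of $b$. Apply Lemma 4.1 with $n=3MV$. Since $\theta H<1$, taking $b$ to be a sufficiently large constant power of $N$ gives $b\ge n^\theta$, and the reduction runs in polynomial time. ∎

Together with Corollary 3.3, this proves the first row of Table 1. The case $\lfloor1/\theta\rfloor=1$ needs no reduction, since violation below $1$ is impossible when $l_c=h_c$.

### 4.3 Subpolynomial Quotas

When $H$ grows, the choice $\kappa=1$ makes the factor $2^E$ too large. We therefore stop peeling while a small constant fraction of the buckets remains, and finish with a second gadget. It produces exposed nodes that can be live only for labels in a short list. Its cost falls with the fraction of live nodes in its input.

In this subsection $t$ is a large integer and $\xi=t^{-7}$, so $\log R=O(\log t)$.

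**Lemma 4.6 (Narrowing).** Let $u\in U$, $L_0\subseteq[R]$, and let $1\le h\le\sigma$ be integers. Suppose a sequence of $\sigma$ nodes has at most $h$ live entries whenever $\phi(u)\notin L_0$. For some
$$F=O\big((th/\sigma+\log t)(\log b+\sigma\log t)\big),$$
we can attach below the sequence, in time $2^{O(F)}$, a safe gadget of size at most $2^F$ with at most $2^F$ *outcomes*. Each outcome designates at least $3\sigma/4$ positions. For each of them, it gives a descendant of the node at that position and a list of at most $|L_0|+O(t^3\log t)$ labels. Moreover:

1. a designated descendant is live for $\phi$ only if $\phi(u)$ belongs to its list;
2. if $X$ has load at most $t$ and exposes the input sequence, then it exposes all designated descendants of some outcome;
3. the index set of outcomes, their positions, and their lists do not depend on the input nodes.

The next lemma uses narrowing to build longer and longer exposed sequences in which at most one node is live.

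**Lemma 4.7.** For every $\varepsilon>0$ there is a constant $c\ge1$ such that, for all sufficiently large $t$ and all integers $b\ge1$, we can construct a tree instance with gap $t$, quotas at least $b$, and size at most $V$, in time $V^{O(1)}$, where
$$\log V=(1+\varepsilon)\,t\log b+c\,(t+\log N)\log^2t.$$

**Theorem 4.8.** Assume (Q). For every $\varepsilon\in(0,1)$ there is a constant $c$ with the following property. Let $b=b(n)=n^{o(1)}$ be a positive integer computable in time $n^{O(1)}$. On planar instances with quotas at least $b$, no polynomial-time algorithm has violation
$$\gamma(n)=\frac{(1-\varepsilon)\log n}{\log b+c(\log\log n)^2}$$
for all large $n$.

*Proof.* Take $c$ from Lemma 4.7. Given $\Phi$, set
$$\log n=\lceil2c\,\varepsilon^{-2}\log N(\log\log N)^2\rceil,\qquad t=M=\lceil\gamma(n)\rceil+3.$$
Then $(1+3/M)\gamma\le t$. Because $b=n^{o(1)}$, we have $\gamma\to\infty$, and so $t=(1+o(1))\gamma\le\log n$. Also $\log\log n=(1+o(1))\log\log N$. For large $N$, it follows that
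$$\log(3MV)\le(1-\varepsilon^2+o(1))\log n+c\log N(\log\log n)^2\le\log n.$$
Lemma 4.1 therefore applies. An algorithm with violation $\gamma(n)$ would decide $\Phi$ in time $n^{O(1)}=N^{O((\log\log N)^2)}$. ∎

This proves the last two rows of Table 1.

## 5 Related Work

**FairHMS and Fair Covering:** The closest work is that of Zheng et al. [18], from which we take the problem and its interval formulation. BiGreedy adapts the robust submodular maximization method of Anari et al. [2]. Arkin et al. [3] prove NP-hardness for selection problems on a line that allow one object per color. Dehghankar, Sintos, and Asudeh [10] study geometric hitting sets with prescribed group ratios. Zhou et al. [19] improve their approximation factor to $O(\log\mathrm{OPT})$ for fixed VC dimension, where OPT is the size of the smallest fair hitting set. These works do not give a threshold in terms of quota size.

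**Tree Cuts and Approximation Thresholds:** When the groups are the levels of the tree and have equal quotas, minimizing the load of a cut is the fire containment problem on trees, which has a constant-factor approximation [1]. Our reductions show that arbitrary groups behave differently. Chuzhoy and Naor [9] use a layered interval construction to prove super-constant hardness for machine minimization. Elbassioni, Gajjala, and Ray [11] obtain exact thresholds for geometric stabbing through Unique Games. Their objective is total cardinality, which is easy to minimize for intervals on a single line.

**Techniques:** Step 3 of LevelCov follows the rounding of Gaur, Ibaraki, and Krishnamurti [14], with levels in place of orientations. Conflicting lists are a standard device in set cover reductions [12]. The hash family in Lemma 4.4 is an averaging sampler, in the spirit of [20]. The gap between one half and all that underlies the case $H=2$ resembles $(2+\varepsilon)$-SAT [7]. The potential function in Lemma 4.6 is a multiplicative-weights argument [4].

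## 6 Conclusion

Under the stated complexity assumptions, we determined the best polynomial-time quota violation for planar FairHMS with large quotas, including its leading constant. The lower bounds require an unbounded number of groups and inverse-polynomial accuracy.

Two gaps remain in the plane. When $1/\theta$ is an integer, we only place the threshold between $1/\theta-1$ and $1/\theta$. When $\log b=O((\log\log n)^2)$, our bounds differ, by a factor of at most $O(\log\log n)$.

## A Missing Proofs

### A.1 Proof of Lemma 3.1

Regard the probability of each set $Z$ as a variable, and call it *floating* if it lies in $(0,1)$. Call group $c$ *active* if $\sum_{Z\text{ floating}}|Z\cap\mathcal D_c|>4\beta$.

Suppose $f>0$ variables float. Fewer than $f/2$ groups are active, and at most $f/2$ blocks contain a floating variable. So some nonzero change of the floating variables preserves every block's total probability and every active group's expected count. Move in that direction until a variable becomes integral, and repeat.

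A group's count is unchanged while the group is active. It changes by at most $4\beta$ in total afterwards. ∎

### A.2 Proof of Lemma 4.1

**Construction.** Join $M$ copies of the tree at their roots, keeping their groups separate. A *top node* is a child of the root whose subtree contains a terminal. Divide $[0,1]$ into equal intervals, one per top node, of length $\rho\le1/2$.

Divide the interval of each top node into equal cells, one per terminal in its subtree, in depth-first order. Every cell has length at least $n^{-2}$, and $\rho\ge1/n$. For a non-root node $x$, the cells of the terminals in its subtree form an interval $I_x$, possibly empty, of length at most $\rho$.

Let $g(\lambda)=1-\lambda+\lambda^2\in[3/4,1]$. For $I=[y,z]$, put $p(I)=(y+z-yz,\ 1-yz)\in[0,1]^2$. Then
$$f_\lambda(p(I))=g(\lambda)+(\lambda-y)(z-\lambda),\tag{2}$$
which is the chord of $g$ over $I$. Set $\tau=1-\rho^2/2$. The database contains:

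- an *anchor* $p(I)$ for each cell $I$, all in one new group of quota $b$;
- for each non-root node $x$, a tuple in the group of $x$, equal to $\tau p(I_x)$, or to $(0,0)$ if $I_x$ is empty.

Add zero tuples until every group has at least as many tuples as its quota. This uses at most $3MV$ tuples in all. Pad to $n$ with further zero tuples. Set $l_c=h_c$ equal to the quota and $k=\sum_ch_c$.

The upper envelope of the anchors is the convex piecewise linear interpolant of $g$ at the cell endpoints, and it is at least $g$. By (2), a node tuple has score at most $\tau(g+\rho^2/4)\le g$. So this interpolant is $G$.

**Part 1.** On $I_x$, the chord (2) is at least $G$. The tuples of a cut therefore have $mhr\ge\tau$. A cut of load at most $1$ in each copy extends to a feasible set.

**Part 2.** Let $S$ be $\gamma$-fair with $mhr(S)\ge\tau-n^{-5}$. Let $X$ contain the nodes whose tuples are in $S$. For each anchor in $S$, add to $X$ the top node whose interval contains that anchor's cell, and the top nodes of the adjacent intervals. This adds at most $3\gamma b$ nodes.

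Suppose a terminal is exposed, and let $\lambda$ be the midpoint of its cell. By (2) and $g\le\min\{1,G\}$, every node tuple in $S$ has ratio at most $\tau(1-n^{-4}/4)$ at $\lambda$. Every anchor in $S$ has its cell at distance at least $\rho$ from $\lambda$, so its ratio is at most $1-\rho^2=\tau-\rho^2/2$. Both bounds are below $\tau-n^{-5}$, a contradiction.

Hence $X$ is a cut. Some copy received at most $3\gamma b/M$ added nodes, and the load on that copy is at most $(1+3/M)\gamma$. ∎

### A.3 Proof of Lemma 4.2

Label each left vertex by a uniform element of its list. For each right vertex, independently choose a uniform neighbor and a uniform element of that neighbor's list, and use its projection as the label. Use arbitrary labels when a list is empty.

Let $p$ be the probability that two sampled neighbors have intersecting projected lists. The labeling satisfies an expected fraction at least $p/\Lambda^2$ of the edges, so $p\le\Lambda^2\xi$. A union bound over pairs completes the proof. ∎

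### A.4 Proof of Lemma 4.3

Choose a square $B'\in[B,4B]$ and a surjection $[B']\to[B]$. The preimage of $Y_i$ has density $\mu_i\ge\alpha/4$.

On every square number of vertices there is an explicit regular multigraph of constant degree whose nontrivial normalized eigenvalues are uniformly bounded away from $1$ in absolute value [13]. A suitable power has degree $(K/\alpha)^{O(1)}$ and eigenvalue bound $\zeta$ with $\zeta^2\le\alpha/(32K)$. Form $\mathcal Y$ by listing all ordered $K$-tuples of neighbors of every vertex, with multiplicity, and applying the surjection.

The fraction of a random vertex's neighbors that lie in the $i$-th preimage has mean $\mu_i$ and variance at most $\zeta^2\mu_i$. It is below $\mu_i/2$ with probability at most $4\zeta^2/\mu_i\le1/(2K)$. So for at least half the vertices, all $K$ fractions are at least $\alpha/8$. The required fraction of $\mathcal Y$ is at least $\frac12(\alpha/8)^K\ge(\alpha/16)^K$. ∎

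### A.5 Proof of Lemma 4.4

**Hash functions.** A *pattern* is an $r$-element set $J\subseteq[s]$ together with sets $A_i\subseteq[H]$ of size at least $\kappa$ for $i\in J$. Its *mean* is
$$\mu=\sum_{i\in J}|A_i|/H\ge3\eta^{-2}\ln R>1.$$
Given maps $\chi_1,\dots,\chi_s:[R]\to[H]$, a label $a$ is *atypical* for the pattern if $\chi_i(a)\in A_i$ for more than $(1+\eta)\mu$ indices $i\in J$.

For uniformly random maps, the Chernoff bound makes each label atypical with probability at most $e^{-\eta^2\mu/3}\le1/R$, independently across labels. There are at most $2^{sH}$ patterns, so
$$\mathbb E\sum_{\text{patterns}}2^{\#\text{atypical labels}}\le2^{sH}(1+1/R)^R<2^{sH+2}.$$
Apply the method of conditional expectations, one label at a time. In time $R^{O(1)}2^{O(sH)}$ we obtain maps for which every pattern has at most $sH+2$ atypical labels.

**Construction.** We generate states for $H-1$ rounds. A state consists of nodes $x_1,\dots,x_s$, sets $A_1,\dots,A_s$, and a list $L$. Initially every $x_i$ is the root, $A_i=[H]$, and $L=\emptyset$. Index $i$ is *active* if $|A_i|>\kappa$.

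For each non-final state and each set $J$ of $r$ active indices, create one new group. Let $\mu$ and $L_J$ be the mean and the set of atypical labels of the pattern $(J,(A_i)_{i\in J})$. The group has quota $\lfloor(1+\eta)\mu\rfloor b$. For each $i\in J$ and $j\in A_i$, it contains a bundle $(J,i,j)$ below $x_i$ with trigger $(u,\chi_i^{-1}(j)\setminus L_J)$. A label triggers at most $(1+\eta)\mu$ of these bundles, so the gadget is safe.

A *move* assigns to each index $i$ either "wait" or a pair $(J,j)$ with $J\subseteq[s]$ and $j\in[H]$. If there is no bundle $(J,i,j)$, the pair is read as "wait". There are $m_0=(1+2^sH)^s$ moves.

Let $\mathcal Y=\mathcal Y(b,s,\eta)$. A non-final state has one successor for each move and each $(y_1,\dots,y_s)\in\mathcal Y$. To obtain it, for each index $i$ that does not wait:

- replace $x_i$ by the $y_i$-th node of bundle $(J,i,j)$;
- delete $j$ from $A_i$;
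- add $L_J$ to $L$.

The sets $A_i$ and $L$ depend only on the moves.

A *play* is a sequence of $H-1$ moves after which at least $r$ indices are inactive. Let $J$ be the first $r$ of these. Define $L(\omega)$ as the final list together with the atypical labels of the final pattern on $J$. Identify $[B]$ with $\mathcal Y^{H-1}$, and let $O_u(\omega,y)=(x_i)_{i\in J}$ in the corresponding final state.

At most $sH$ patterns contribute to $L(\omega)$, which gives its size bound. Each non-final state has $b\cdot2^{O(s(s+\log(H/\eta)))}$ successors and contributes $O(b\,2^ssH)$ to the size. Groups are created only at states reached in at most $H-2$ rounds. This gives the stated bounds on the size, the time, $B$, and $|\Omega|$.

**Part 1.** By induction on the rounds, if $x_i$ is live and $\phi(u)\notin L$, then $\chi_i(\phi(u))\in A_i$. Indeed, a live child has a live parent and was not triggered. A label outside $L(\omega)$ is also typical for the final pattern, whose mean is $\kappa r/H$.

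**Part 2.** A group has $H\mu$ bundles, and $X$ contains at most
$$(1-2\eta)H(1+\eta)\mu b\le(1-\eta)H\mu b$$
of its nodes. So every group contains a *good* bundle, one with at least $\eta b$ nodes outside $X$.

Consider a non-final state whose nodes are all exposed. Fewer than $r$ active indices lack a good bundle, since any $r$ such indices would define a group without one. Take a move that assigns good bundles to all the other active indices. By Lemma 4.3, at least an $(\eta/16)^s$ fraction of $\mathcal Y$ leads to an exposed successor.

Now fix the moves one round at a time. In each round, take the move chosen by the largest number of exposed states reached under the earlier moves. At the end, at least a $((\eta/16)^s/m_0)^{H-1}$ fraction of $\mathcal Y^{H-1}$ leads to an exposed state. This is at least $2^{-E}$ for $E$ of the stated order.

It remains to check that these moves form a play. Fewer than $r$ active indices wait in each round. An index that is still active at the end advanced at most $H-\kappa-1$ times, so it waited at least $\kappa$ times. There are at most $Hr/\kappa\le s-r$ such indices, as required. ∎

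### A.6 Proof of Lemma 4.6

Put
$$\ell=\lceil8th/\sigma\rceil,\quad m=\lceil\log t\rceil,\quad P=\lceil2\ell/m\rceil,\quad\Delta=4P(2m+\lceil\log R\rceil).$$
Then $mP=O(t)$ and $\Delta=O(\ell+\log t)=O(t)$.

**One decoder.** A *decoder* has $m$ tracks. Track $i$ has a set $Z_i$, initially $[R]\setminus L_0$, and a weight $w_i$, initially $1$. The decoder also has a list $L$, initially $L_0$. The *type* of a label $a$ is $W(a)=\{i:a\in Z_i\}$, and we write $w(W)=\sum_{i\in W}w_i$.

In one step, the decoder proposes pairwise disjoint sets $T_{ij}$ for $i\in[m]$ and $j\in[P]$. For each nonempty type $W$ with $n_W$ labels, it places
$$\big\lfloor n_Ww_i/(P\,w(W))\big\rfloor$$
of these labels in $T_{ij}$, for every $i\in W$ and $j\in[P]$, in a fixed order. At most $mP$ labels of each type are left over.

A *response* is a pair $(j,J)$ with $j\in[P]$, $J\subseteq[m]$, and $|J|\ge m/2$. On receiving it, the decoder moves the leftover labels into $L$ and deletes them from all $Z_i$. For each $i\in J$, it then deletes $T_{ij}$ from $Z_i$ and multiplies $w_i$ by $1+1/(2P)$.

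The decoder *finishes* after $\Delta$ responses. At that time
$$|L|\le|L_0|+\Delta2^mmP=|L_0|+O(t^3\log t).$$

We claim that some $Z_i$ is then empty. Consider the potential
$$\Psi=\sum_{a\in[R]}2^{|W(a)|}\,w(W(a)),$$
which is initially at most $m2^mR$. Fix a step and a nonempty type $W$, and let $z=w(W\cap J)/(2P\,w(W))$.

After the step, a leftover label contributes zero. Any other label that had type $W$ contributes at most $2^{|W|}w(W)(1+z)$, and at most half of this if it lay in $T_{ij}$ for some $i\in J$. Each $T_{ij'}$ holds at most $n_Ww_i/(P\,w(W))$ such labels. So their total contribution is at most
$$n_W2^{|W|}w(W)(1+z)(1-z).$$
Hence $\Psi$ never increases.

Some track $i$ belongs to at least $\Delta/2$ responses. Its final weight is at least $2^{\Delta/(4P)}\ge4^mR>m2^mR$. Any label in $Z_i$ would contribute more than the initial potential, so $Z_i=\emptyset$.

**Construction.** Run one decoder for each input position. Every track also holds a node, initially the input node at its position. We generate joint states for $2\Delta$ rounds.

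Each non-final state with an unfinished decoder creates a new group of quota $hb$. For every unfinished decoder and every $(i,j)$, the group contains a bundle below the node of track $i$ with trigger $(u,T_{ij})$.

A successor is specified by an index $y\in[b]$ and, for each unfinished decoder, either "wait" or a response $(j,J)$. A responding decoder performs its step and moves each track $i\in J$ to the $y$-th node of its bundle $(i,j)$. A waiting decoder is unchanged.

An *outcome* is a sequence of $2\Delta$ such choices after which at least $3\sigma/4$ decoders have finished. Each finished decoder designates its list and the node of its first track with $Z_i=\emptyset$. Part 3 is immediate. A state has at most $b(1+P2^m)^\sigma$ successors and contributes $O(b\sigma mP)$ to the size, which gives the bound on $F$.

**Safety and Part 1.** The trigger sets of one decoder are disjoint and avoid $L_0$. If $\phi(u)\in L_0$, nothing is triggered. Otherwise at most $h$ decoders have live nodes, and each contributes at most one bundle of a group to $X_\phi$. So the gadget is safe.

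By induction, the node of track $i$ is live only if $\phi(u)\in Z_i\cup L$. This gives Part 1.

**Part 2.** We maintain a state whose nodes are all exposed. Its group contains at most $thb$ nodes of $X$. Choose $y$ so that at most $th$ bundles have their $y$-th node in $X$.

Let each decoder with more than $\ell$ such bundles wait. At most $\sigma/8$ decoders wait. Every other unfinished decoder has some $j$ for which at most $\ell/P\le m/2$ of the bundles $(i,j)$ have their $y$-th node in $X$. Give it the response consisting of this $j$ and the remaining tracks. The successor is again exposed.

A decoder that is unfinished after $2\Delta$ rounds has waited more than $\Delta$ times. At most $\sigma/4$ decoders can do so, and we therefore reach an outcome. ∎

### A.7 Proof of Lemma 4.7

Fix a small rational $\eta>0$, and set
$$H=\lceil t/(1-2\eta)\rceil,\qquad\kappa=\lceil\eta^2H\rceil,\qquad q=\lceil1/\eta\rceil.$$
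Constants in $O_\eta(\cdot)$ may depend on $\eta$, and all other implied constants are absolute.

In Lemma 4.4 we have $r,s=O_\eta(\log t)$ and $E=O_\eta(t\log^2t)$. Every list below has size at most $\Lambda=O_\eta(t^3\log t)$. As $\xi=t^{-7}$, we may assume that $t$ is large enough that
$$q^2\Lambda^2\xi<1/4,\qquad\log^2t\le\eta^2t.$$

A *front* is a sequence of nodes with at most one live entry for every perfect labeling. We construct families of fronts of increasing length using only safe gadgets, so a satisfiable formula gives a cut of load at most $1$. For the other direction, assume that $\Phi$ is unsatisfiable and that $X$ is a cut of load at most $t$. We show that each family contains an exposed front.

**The first family.** Attach the peeling gadget for every $u$. Apply Lemma 4.6 to every $O_u(\omega,y)$, with the same $u$ and with
$$L_0=L(\omega),\qquad\sigma=r,\qquad h=\lfloor(1+\eta)\kappa r/H\rfloor.$$
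Since $h/r=O(\eta^2)$, we have $F=O(\eta^2t\log b)+O_\eta(t\log^2t)$. From each outcome keep the first designated node and its list.

Call a play together with an outcome an *extended play*. There are at most $2^{E+F}$ of them. By Lemma 4.6(3), an extended play $\omega'$ has a list $L(\omega')$ that does not depend on $y$. Its nodes $x_u(\omega',y)$ are live only if $\phi(u)\in L(\omega')$. By Lemmas 4.4(2) and 4.6(2) and the pigeonhole principle, each $u$ has an extended play whose node is exposed for at least $2^{-E-F}B$ values of $y$.

Consider all vertices $u_1,\dots,u_q$ with extended plays $\omega'_1,\dots,\omega'_q$ whose lists conflict, and all $(y_1,\dots,y_q)\in\mathcal Y(B,q,2^{-E-F})$. Each choice gives a front $(x_{u_j}(\omega'_j,y_j))_{j\le q}$. By Lemmas 4.2 and 4.3, one of these fronts is exposed.

The number of fronts and the size so far are at most $|U|^qb^{H-1}2^{O(q(E+F+\log q))}$. The logarithm of this bound is at most
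$$(1+O(\eta))\,t\log b+O_\eta(t\log^2t+\log N\log t).\tag{3}$$

**Lengthening the fronts.** Suppose the current fronts have length $\sigma\le t$. For every front and every $u\in U$, apply Lemma 4.6 with $h=1$ and $L_0=\emptyset$. Denote its parameter by $F_\sigma$.

Consider a front, two vertices $u,u'$, and one outcome for each. A position *splits* if both outcomes designate it and its two lists conflict. Whenever at least $\lceil\sigma/4\rceil$ positions split, replace the nodes at the first $\lceil\sigma/4\rceil$ of them by their two designated descendants.

A descendant is live only if the original node is live, and two descendants with conflicting lists cannot both be live. So the result is a front of length $\lceil5\sigma/4\rceil$. The fronts obtained in this way form the next family.

Take an exposed front, and for each $u$ take the outcome given by Lemma 4.6(2). Give undesignated positions the empty list. Draw $u,u'$ as in Lemma 4.2. The expected number of positions whose lists do not conflict is at most $\Lambda^2\xi\sigma\le\sigma/4$. Each outcome omits at most $\sigma/4$ positions. Hence at least $\sigma/4$ positions split for some pair, and the next family contains an exposed front.

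**Closing and counting.** When the length first exceeds $t$, close every front with $h=1$. The exposed front forces the load of $X$ above $t$, a contradiction. The instance therefore has gap $t$.

Each lengthening phase multiplies our bound on the size and the number of fronts by $O(|U|^22^{2F_\sigma})$. The lengths grow geometrically from $q$ to $t$, so there are $O(\log t)$ phases, and
$$\sum_\sigma F_\sigma=O\big((t/q+\log^2t)\log b+t\log^2t\big)=O(\eta t\log b+t\log^2t).$$
The factors $|U|^2$ add $O(\log N\log^2t)$ to the logarithm of the size. Closing multiplies the bound by $O(tb)$. Together with (3), the logarithm of the total size is at most
$$(1+O(\eta))\,t\log b+O_\eta\big((t+\log N)\log^2t\big).$$
Every enumeration above takes time polynomial in this size bound. Choosing $\eta$ small enough in terms of $\varepsilon$ completes the proof. ∎
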